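# A Short Proof of Lin's Convergence Rates for the Support Vector Machine

Claude

*Autonomous unpublished manuscript*

## Abstract

The support vector machine (SVM) aims directly at the Bayes rule, and so it can classify well even when the conditional class probability is discontinuous. Lin (2000) made this quantitative for the first order spline kernel, giving a rate for every moment of the excess risk and a rate of pointwise convergence. His argument requires a detailed analysis of population variational problems and a weighted empirical process inequality. The later general theory relies on entropy bounds or on Talagrand's inequality.

We give short, self-contained proofs of both of Lin's theorems, under the same assumptions and with slightly stronger conclusions. The only probabilistic estimate is a moment bound for an average of bounded independent vectors, proved by expanding a power. Applied in a rescaled Sobolev norm, it reduces the risk bound to a quadratic inequality. The pointwise bound follows by comparing the SVM solution with a parabola.

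**Key Words and Phrases:** Support Vector Machine, Bayes Rule, Hinge Loss, Rate of Convergence, Sobolev Hilbert Space, Reproducing Kernel.

## 1 Introduction

In binary classification we observe independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$ with $Y\in\{-1,1\}$, and use them to predict the label at a new point. A real function $f$ predicts $\operatorname{sign} f(x)$, where $\operatorname{sign}0=-1$. Its generalization error rate is $R(f)=\Pr\{\operatorname{sign}f(X)\ne Y\}$. Throughout, $X$ has a density $d(x)$ on $[-1,1]$, and unmarked integrals are Lebesgue integrals over this interval.

### 1.1 The Bayes rule

Let $p(x)=\Pr\{Y=1\mid X=x\}$. The Bayes rule is $\eta^*=\operatorname{sign}(p-1/2)$. With $w(x)=|2p(x)-1|\,d(x)$, conditioning on $X$ gives

$$R(f)-R(\eta^*)=\int w\,1_{\{\operatorname{sign}f\ne\eta^*\}}. \tag{1}$$

### 1.2 The SVM and earlier analyses

The SVM goes back to Boser, Guyon and Vapnik (1992). Its regularization form is based on the empirical and population hinge risks

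$$l_n(f)=\frac1n\sum_{i=1}^n[1-Y_if(X_i)]_+,\qquad l(f)=E[1-Yf(X)]_+ .$$

The Bayes rule minimizes $l$; see Lin (2002). Let $H^1$ be the space of absolutely continuous functions on $[-1,1]$ for which $J(f)=\int(f')^2$ is finite. For the first order spline kernel, the penalized and constrained SVMs are

$$\hat f\in\arg\min_{f\in H^1}\ \{l_n(f)+\lambda J(f)\}, \tag{2}$$

$$\hat f_M\in\arg\min_{f\in H^1,\ J(f)\le M}\ l_n(f). \tag{3}$$

Lin (2000) proved a pointwise rate for (2) and, as his main result, moment bounds for the excess risk of (3). For the latter he determines the shape of the population minimizer near each crossing of $p$ with $1/2$. He then combines a bracketing entropy bound with Lemma 1 of Mammen and Tsybakov (1999).

Fast rates have since been obtained in much greater generality. Steinwart, Hush and Scovel (2006), Steinwart and Scovel (2007), and Blanchard, Bousquet and Massart (2008) use Talagrand's inequality together with localized complexity bounds; see also Bartlett, Bousquet and Mendelson (2005). Tarigan and van de Geer (2008) derive moment bounds for hinge risk minimizers from entropy conditions. Cabannes and Vigogna (2023) have a short argument for exponential convergence of the error rate, but it assumes that a fixed ball of functions already has sufficiently small excess hinge risk. We know of no earlier proof of Lin's moment bounds that avoids empirical process theory.

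The method used here comes from spline regression. Eggermont and LaRiccia (2006, Lemma 1) bound a random linear functional by the Cauchy–Schwarz inequality in a Sobolev norm that depends on a bandwidth. We show that this device suffices for Lin's problem, although the hinge loss has no curvature and the target $\eta^*$ is discontinuous.

## 2 Statements of the Results

Truncating a function to $[-1,1]$ preserves its sign and increases neither $l_n$ nor $J$. As in Lin's proofs, we therefore take $\hat f$ and $\hat f_M$ to be solutions with values in $[-1,1]$. Any measurable choice of such solutions is allowed. Some convention is necessary, since every constant $c\ge1$ is a solution when all labels are positive. The bounds on $R$ are unaffected by it.

For $|f|\le1$ both hinge risks are affine:

$$l_n(f)=1-\frac1n\sum_{i=1}^nY_if(X_i),\qquad l(f)=1-E[Yf(X)]. \tag{4}$$

For such $f$ the excess hinge risk is therefore

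$$\Delta(f):=l(f)-l(\eta^*)=\int w\,|f-\eta^*| . \tag{5}$$

Since $|f-\eta^*|\ge1$ wherever $\operatorname{sign}f\ne\eta^*$, comparing (1) and (5) gives

$$0\le R(f)-R(\eta^*)\le\Delta(f)\le2 . \tag{6}$$

This familiar comparison appears in Lin (2000) and Zhang (2004).

**Assumption 1** *There are positive constants $D_1,D_2$ with $D_1\le d(x)\le D_2$ on $[-1,1]$.*

**Theorem 1** *Let Assumption 1 hold. Suppose that $p\ge1/2+D_3$ throughout $[x_0-\delta,x_0+\delta]\subset[-1,1]$, or that $p\le1/2-D_3$ throughout this interval, where $D_3,\delta>0$. Then for all $n\ge1$ and $0<\lambda\le\Lambda:=D_1D_3\delta^2/4$,*

$$E|\hat f(x_0)-\eta^*(x_0)|^2\le\frac{24}{n\lambda^2}.$$

*In particular, $|\hat f(x_0)-\eta^*(x_0)|=O_p(n^{-1/3}\lambda^{-2/3})$, whether $\lambda$ is fixed or varies with $n$.*

The last assertion is Theorem 1 of Lin (2000). The threshold $\Lambda$ chosen at his equation (19) also involves the fixed constant $D_1$.

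For the global result we need Lin's condition on how $p$ crosses $1/2$.

**Assumption 2** *The rule $\eta^*$ changes sign at $k$ cross points $r_1,\dots,r_k$ and is constant on each of the intervals into which they divide $[-1,1]$. There are positive constants $\zeta,\underline D,\bar D,D_4$, with $k\le2/\zeta$, and exponents $\alpha_j\ge0$, such that*

$$\underline D\,|x-r_j|^{\alpha_j}\le|p(x)-1/2|\le\bar D\,|x-r_j|^{\alpha_j}\quad\text{for }0<|x-r_j|<\zeta, \tag{7}$$

*and $|p(x)-1/2|\ge D_4$ at distance more than $\zeta$ from all cross points.*

Lin records the bound $k\le2/\zeta$ immediately after his assumption. It can always be arranged by decreasing $\zeta$ and $D_4$. Write $\bar\alpha=\max_j\alpha_j$ and $\underline\alpha=\min_j\alpha_j$, both taken as zero if $k=0$. The notation $a_n\sim b_n$ means that $a_n/b_n$ lies between two positive constants.

**Theorem 2** *Let Assumptions 1 and 2 hold. For $n\ge1$ and $M>0$ put*

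$$\epsilon=\max\left\{M^{-(\underline\alpha+1)},\ (M/n^2)^{(\bar\alpha+1)/(4\bar\alpha+3)}\right\}. \tag{8}$$

*Then for every $s>0$,*

$$E[R(\hat f_M)-R(\eta^*)]^s\le E[l(\hat f_M)-l(\eta^*)]^s\le C(s)\,\epsilon^s, \tag{9}$$

*where $C(s)$ depends only on $s,D_1,D_2,\zeta,\underline D,\bar D,D_4$ and $\bar\alpha$.*

*In particular, let $\theta,t>0$ and $M\sim n^t$, and define*

$$\rho=\min\left\{\underline\alpha+1-\theta,\ \frac{\theta}{\bar\alpha},\ \frac{\underline\alpha+2}{\bar\alpha+2}\right\},\qquad \gamma=\min\left\{t(\rho+\theta),\ \frac{2-t(1+\theta)}3\right\},$$

*with $\theta/0=+\infty$. Then for all $n$,*

$$n^{\gamma s}E[R(\hat f_M)-R(\eta^*)]^s\le n^{\gamma s}E[l(\hat f_M)-l(\eta^*)]^s\le D(s), \tag{10}$$

*where $D(s)$ depends only on the quantities listed above and the constants in $M\sim n^t$.*

Theorem 2 of Lin (2000) is (10), for large $n$ and under the further restriction $t\le2/[3(1+\rho)]$.

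If all the $\alpha_j$ equal $\alpha$, then (9) with $M\sim n^{1/(2\alpha+2)}$ gives the rate $n^{-1/2}$. This matches Lin's example for $\alpha=2$ and improves his $n^{-4/9}$ for $\alpha=0$.

## 3 Discussion

By (4), the difference $l-l_n$ is a linear functional on the functions that matter. Bounding it in a fixed Sobolev norm gives an estimation error of order $(M/n)^{1/2}$. That is too large for Theorem 2: in the example $\alpha=2$ it gives only $n^{-5/12}$. One must also use the fact that a function with small excess risk is close to $\eta^*$ in $L_2$.

The usual localization argument starts from an approximation bound and a variance bound, as in Lemma 4.2 below. It continues with a complexity estimate, a concentration inequality for suprema, and a peeling or rescaling step. Here all of these later steps are replaced by Lemma 4.1, applied once, in a norm that gives more weight to $\int q^2$ and less to $J(q)$. We also never need the population minimizer. A piecewise linear ramp takes its place in Theorem 2, and a parabola in Theorem 1.

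The ingredients have precedents.

* Lemma 4.1 is the lemma of Eggermont and LaRiccia (2006), adapted to our functional and extended to higher moments by a classical counting argument. Merging an $L_2$ constraint and a kernel norm constraint into one ellipsoid also underlies the complexity bound of Mendelson (2002).
* Lin (2000) uses the linearity (4) throughout, and uses Cauchy–Schwarz in the unscaled norm for his pointwise theorem.
* Inequality (15) is a form of the standard variance bound for the hinge loss. Compare Lin's (29) and Lemma 6.1 of Steinwart and Scovel (2007).
* Testing against the positive part of a difference is the usual way to prove weak comparison principles; see Kinderlehrer and Stampacchia (1980).

Our contribution is to combine these into short proofs. We make no claim that the rates are optimal. The argument uses two features of Lin's setting: truncation does not increase a first order penalty, and point evaluation is bounded on $H^1$ in one dimension. It does not apply as it stands to Gaussian or higher order spline kernels.

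## 4 The Proofs of the Results

The letters $c$ and $C$ denote positive constants, possibly different at each appearance, that depend only on $D_1,D_2,\zeta,\underline D,\bar D,D_4$ and $\bar\alpha$. For $q\in H^1$ and $L\ge1$ define

$$\nu(q)=\frac1n\sum_{i=1}^nY_iq(X_i)-\int(2p-1)\,d\,q,\qquad \|q\|_{(L)}^2=L\int q^2+\frac1L\,J(q).$$

The integral in $\nu(q)$ is $E[Yq(X)]$ with $q$ held fixed. By (4), $l(f)-l_n(f)=\nu(f)$ whenever $|f|\le1$.

**Lemma 4.1** *For each fixed $L\ge1$ there is a random variable $Z\ge0$ such that*

$$|\nu(q)|\le Z\,\|q\|_{(L)}\ \text{ for all }q\in H^1,\qquad E(nZ^2)^m\le(8m^2)^m\ \text{ for }m=1,2,\dots \tag{11}$$

**Proof:** The minimum of $q^2$ is at most $\frac12\int q^2$. Integrating $(q^2)'$ from a point where the minimum is attained, we get for every $x$

$$q(x)^2\le\frac12\int q^2+2\int|qq'|\le2\|q\|_{(L)}^2 .$$

So in the Hilbert space $(H^1,\|\cdot\|_{(L)})$ there are vectors $K_x$ with $q(x)=\langle q,K_x\rangle$ and $\|K_x\|_{(L)}^2\le2$. The vectors $\xi_i=Y_iK_{X_i}-E[YK_X]$ are independent, have mean zero, and satisfy $\|\xi_i\|_{(L)}^2\le8$. Since $\nu(q)=\langle q,n^{-1}\sum_i\xi_i\rangle$, the first claim holds with $Z=\|n^{-1}\sum_i\xi_i\|_{(L)}$.

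For the second claim, expand

$$(nZ)^{2m}=\sum_{i_1,\dots,i_{2m}}\langle\xi_{i_1},\xi_{i_2}\rangle\cdots\langle\xi_{i_{2m-1}},\xi_{i_{2m}}\rangle .$$

A term in which some index occurs exactly once has mean zero. Every other term involves at most $m$ distinct indices. There are at most $n^mm^{2m}$ such terms: choose a list of $m$ indices, then one entry of the list for each of the $2m$ positions. Each term is at most $8^m$, so $E(nZ)^{2m}\le(8m^2n)^m$. △

**Proof of Theorem 1:** By symmetry, assume $p\ge1/2+D_3$ on the interval. Put

$$\psi(x)=1-2(x-x_0)^2/\delta^2,\qquad q=(\psi-\hat f)_+ .$$

Then $q\in H^1$, with $q'=(\psi'-\hat f')1_{\{\psi>\hat f\}}$ almost everywhere. Because $|\hat f|\le1$, we have $q(x_0)=|\hat f(x_0)-\eta^*(x_0)|$, and $q(x)=0$ for $|x-x_0|\ge\delta$. In particular $q(\pm1)=0$.

The competitor $\hat f+q=\max(\hat f,\psi)$ takes values in $[-1,1]$. Hence (2), (4) and an integration by parts give

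$$\frac1n\sum_{i=1}^nY_iq(X_i)\le\lambda\int\left[2\hat f'q'+(q')^2\right]=\lambda\int\left[2\psi'q'-(q')^2\right]=\frac{8\lambda}{\delta^2}\int q-\lambda J(q). \tag{12}$$

Wherever $q>0$ we have $(2p-1)d\ge2D_1D_3\ge8\lambda/\delta^2$. Subtracting $\int(2p-1)\,d\,q$ from both sides of (12) therefore yields

$$\lambda J(q)\le-\nu(q). \tag{13}$$

Every point is within distance one of a zero of $q$, so $\sup q^2\le J(q)$ by Cauchy–Schwarz. Thus $\|q\|_{(1)}^2\le3J(q)$. Lemma 4.1 with $L=1$ turns (13) into $\lambda J(q)\le Z\sqrt{3J(q)}$, and so

$$q(x_0)^2\le J(q)\le3Z^2/\lambda^2 .$$

Since $EZ^2\le8/n$, the first assertion follows. As $q(x_0)\le2$, we also have $Eq(x_0)^3\le48/(n\lambda^2)$, and Markov's inequality gives the second. △

The next lemma contains everything we need from Assumption 2.

**Lemma 4.2** *Under Assumptions 1 and 2, for each $M>0$ there is a nonrandom $g\in H^1$ with*

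$$|g|\le1,\qquad J(g)\le M,\qquad\Delta(g)\le CM^{-(\underline\alpha+1)}. \tag{14}$$

*Moreover, for every measurable $f$ with $|f|\le1$ and every $u>0$,*

$$\int(f-\eta^*)^2\le C\left[u+u^{-\bar\alpha}\Delta(f)\right]. \tag{15}$$

**Proof:** If $k=0$, take $g=\eta^*$ and use $w\ge2D_1D_4$ in (5). Otherwise let $\tau(x)\le2$ be the distance from $x$ to the nearest cross point. The set $\{\tau<u\}$ has length at most $2ku\le4u/\zeta$. Also, almost everywhere,

$$c\,\tau^{\bar\alpha}\le w\le C\,\tau^{\underline\alpha}. \tag{16}$$

This follows from (7) where $\tau<\zeta$, and from $2D_1D_4\le w\le D_2$ where $\tau>\zeta$.

Take $b=4/(\zeta M)$ and $g=\eta^*\min(1,\tau/b)$. This function is continuous and piecewise linear. It has slope $\pm1/b$ on $\{\tau<b\}$ and equals $\eta^*$ elsewhere. Hence $J(g)\le(4b/\zeta)b^{-2}=M$. By (5) and (16), $\Delta(g)\le(4b/\zeta)\,Cb^{\underline\alpha}$, which proves (14).

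In (15), the set $\{\tau<u\}$ contributes at most $16u/\zeta$ to the integral. On its complement, (16) gives

$$(f-\eta^*)^2\le2|f-\eta^*|\le Cu^{-\bar\alpha}\,w\,|f-\eta^*|,$$

and we integrate using (5). △

**Proof of Theorem 2:** By (6), to prove (9) it suffices to bound the moments of $\Delta(\hat f_M)$, and we may assume $\epsilon\le1$. Then $M\ge1$. Put

$$u=\epsilon^{1/(\bar\alpha+1)}\le1,\qquad L=\sqrt{M/u}\ge1 .$$

By (8), $M/n^2\le u^{4\bar\alpha+3}$, which is the same as $\sqrt{Mu}\le n\epsilon^2$. Take $Z$ from Lemma 4.1 for this nonrandom $L$. Take $g$ from Lemma 4.2, so that $\Delta(g)\le C\epsilon$. Write

$$q=\hat f_M-g,\qquad T=1+\Delta(\hat f_M)/\epsilon .$$

Since $u^{-\bar\alpha}=u/\epsilon$, applying (15) to $\hat f_M$ and to $g$ gives $\int q^2\le CuT$. Also $J(q)\le4M$. Therefore

$$\|q\|_{(L)}^2\le CLuT+4M/L\le C\sqrt{Mu}\;T\le Cn\epsilon^2T. \tag{17}$$

The function $g$ is feasible in (3), so $l_n(\hat f_M)\le l_n(g)$. Using $l-l_n=\nu$, and then (11) and (17), we obtain

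$$\Delta(\hat f_M)\le\Delta(g)+\nu(q)\le C\epsilon+C\epsilon\sqrt{nZ^2\,T}.$$

Thus $T\le C+C\sqrt{nZ^2\,T}$. Dividing by $\sqrt T\ge1$ and squaring gives

$$T\le C(1+nZ^2).$$

For $m=\lceil s\rceil$, Lemma 4.1 now shows that

$$E[\Delta(\hat f_M)/\epsilon]^s\le ET^m\le C^m\left[1+(8m^2)^m\right].$$

This proves (9).

It remains to compare exponents. The definitions of $\rho$ and $\gamma$ give

$$\gamma\le t(\underline\alpha+1),\qquad\frac{\bar\alpha}{\bar\alpha+1}\,\gamma\le t\theta,\qquad3\gamma\le2-t-t\theta .$$

The first uses $\rho+\theta\le\underline\alpha+1$. The second uses $\bar\alpha\rho\le\theta$, which also holds when $\bar\alpha=0$. Adding the second and third gives $\gamma\le(2-t)(\bar\alpha+1)/(4\bar\alpha+3)$. So when $M\sim n^t$, both terms in (8) are at most a constant times $n^{-\gamma}$, and (10) follows from (9). △
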